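\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\bx}{\mathbf x}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\widehat\theta_n-\theta}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\stoch}{\stackrel{\mathsf P}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}

\title{Parameter estimation in a spatial autoregressive model with unit or explosive roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

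\begin{document}
\maketitle

\begin{abstract}
Let the field $X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\gamma X_{k-1,\ell-1}+\eps_{k,\ell}$ be observed on an $n\times m$ rectangle with $m/n\to c$. Baran and Pap found the limit law of the least squares estimator on a part of the boundary of the tetrahedron of stability. We treat the whole boundary and the whole exterior, under second moment conditions. On the boundary all limits are normal, with explicit covariances. For each exterior point and all but at most four values of $c$ we find the exact rate and the limit laws. These are normal, of Cauchy type or oscillating, and the type may change with the shape of the rectangle. For Gaussian innovations the studentized estimator is asymptotically standard normal for every $c$ and every point of $\R^3$ other than the four vertices.

\smallskip\noindent{\bf Key words:} Spatial unilateral autoregression, explosive models, unit roots, least squares, saddle point method.
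\end{abstract}

\section{Introduction}

Lattice autoregressions are a standard tool for data recorded on a regular grid, such as yields in field trials; see Basu and Reinsel (1993). Outside the stable case, their estimation theory has concentrated on unit roots. For the doubly geometric process of Martin (1979), whose characteristic polynomial factorizes, Bhattacharyya et al.\ (1996, 1997) proved that Gauss--Newton estimators remain asymptotically normal at and near unit roots. For the unilateral model with two nearest neighbours, Paulauskas (2007) found the growth of the variances, and Baran et al.\ (2007) proved the asymptotic normality of the least squares estimator (LSE). Nearly unstable sequences of such models and a test of stability were studied by Baran and Pap (2009) and Baran et al.\ (2012).

On the line there is a third, explosive, regime. In the Gaussian AR(1) model with a coefficient of modulus greater than one, the LSE converges exponentially fast and has a Cauchy limit, while its studentized version has a normal limit. Both limits depend on the assumption of normality (White, 1958; Anderson, 1959). We are not aware of a planar counterpart of these results.

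This paper deals with the process
\begin{equation}\label{model}
\begin{cases}
X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\gamma X_{k-1,\ell-1}+\eps_{k,\ell},& k,\ell\ge1,\\
X_{k,\ell}=0,& k\wedge\ell\le0,
\end{cases}
\end{equation}
for an arbitrary $\theta=(\alpha,\beta,\gamma)^\top\in\R^3$. Throughout we assume:
\begin{itemize}
\item[(I)] The $\eps_{k,\ell}$ are independent with mean $0$ and variance $1$, and their squares are uniformly integrable.
\end{itemize}
The last requirement is automatic for identically distributed innovations. Put
\[
\varphi(z,w):=1-\alpha z-\beta w-\gamma zw,\qquad \Delta:=\gamma+\alpha\beta .
\]
The domain of stability is the open tetrahedron $\cS$ on which the four numbers $\varphi(\pm1,\pm1)$ are positive (Basu and Reinsel, 1993). Its boundary consists of the union $\cF$ of the open faces, the pairs of open edges $\cE_1,\cE_2,\cE_3$ on which $|\alpha|=1$, $|\beta|=1$, $|\gamma|=1$, respectively, and the set $\mathcal V$ of vertices. We call $\theta$ \emph{explosive} if $\theta\notin\overline\cS$.

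Let $R=R_{n,m}:=\{1,\dots,n\}\times\{1,\dots,m\}$ and $\bx_{k,\ell}:=(X_{k-1,\ell},X_{k,\ell-1},X_{k-1,\ell-1})^\top$. The LSE $\widehat\theta_n$ based on the observations in $R$ satisfies
\[
\err=B_n^{-1}A_n,\qquad A_n:=\sum_{t\in R}\bx_t\eps_t,\qquad B_n:=\sum_{t\in R}\bx_t\bx_t^\top .
\]
Limits are taken along any sequence of rectangles with $n\to\infty$ and $m/n\to c\in(0,\infty)$. The proofs show that $B_n$ is invertible with probability tending to one.

The closest earlier result is Theorem 1.1 of Baran and Pap (2011). Assuming bounded eighth moments, it gives the asymptotic normality of $\widehat\theta_n$ on $\cE_1\cup\cE_2\cup\mathcal V$ and on a part $\cF_+$ of the faces, where the covariance is expressed by two double series. It leaves open the rest $\cF_-$ of the faces, the edges $\cE_3$ and the values of the series, and it does not concern explosive parameters.

To state our results we need the functions
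\[
f(w):=\frac{\alpha+\gamma w}{1-\beta w},\qquad
V(w):=\frac{wf'(w)}{f(w)}=\frac{\Delta w}{(\alpha+\gamma w)(1-\beta w)},\qquad
\mathbf h(w):=\frac{(1,\,wf(w),\,w)^\top}{1-\beta w}.
\]
The sign changes described at the end of this section carry each point of $\cF$ and of $\cE_3$ into
\[
\cF_0:=\{\theta\in(-1,1)^3:\alpha+\beta+\gamma=1\}\quad\text{and}\quad
\cE_0:=\{(\alpha,-\alpha,1)^\top:|\alpha|<1\},
\]
respectively. Define
\[
v_-=v_+=v:=\frac{1-\alpha}{1-\beta},\quad \sigma^2:=\frac{(1-\alpha)(1-\gamma)}{(1-\beta)^2}\quad\text{on }\cF_0,
\qquad v_\pm:=\frac{1\pm|\alpha|}{1\mp|\alpha|}\quad\text{on }\cE_0,
\]
and extend these quantities so that they are invariant under sign changes. The parameters outside $\cS$ fall into three cases.

\medskip\noindent{\sc Case A.} $\theta\in\cF\cup\cE_3$. These are the boundary points with $\Delta\ne0$.

\medskip\noindent{\sc Case B.} $\Delta=0$ and $|\alpha|\vee|\beta|\ge1$. This covers $\cE_1\cup\cE_2\cup\mathcal V$ and the explosive doubly geometric models.

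\medskip\noindent{\sc Case C.} $\theta$ is explosive and $\Delta\ne0$.

\medskip
For an explosive $\theta$, fix a pair $(a,b)$ attaining
\begin{equation}\label{lambda}
\lambda:=\min\Big\{\log a+c\log b:\ a,b\ge1,\ \ \theta^\circ:=\Big(\frac\alpha a,\frac\beta b,\frac\gamma{ab}\Big)^{\!\top}\in\overline\cS\Big\}>0 .
\end{equation}
In Case C we have $\theta^\circ\in\cF\cup\cE_3$. There $v,v_\pm,\sigma$ always refer to $\theta^\circ$, whereas $f,V,\mathbf h,\Delta$ refer to $\theta$. Lemma \ref{geom} below shows that $a>1$ implies $c\ge v_-$ and that $b>1$ implies $c\le v_+$. We subdivide Case C as follows.
\begin{itemize}
\item[C1.] (\emph{Side regime.}) Either $b=1$ and $c>v_-$, or $a=1$ and $c<v_+$.
\item[C2.] (\emph{Corner regime.}) $a,b>1$, and either $\theta^\circ\in\cF$ or $v_-<c<v_+$.
\item[C3.] The remaining situations. For a given $\theta$ they occur for at most four values of $c$.
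\end{itemize}
When $V$ is real on the unit circle, write
\[
\Omega(\psi):=\frac1{2\pi}\int_{-\pi}^{\pi}\psi\big(V(e^{ix})\big)\,\mathbf h(e^{ix})\mathbf h(e^{-ix})^\top dx .
\]

\begin{Thm}\label{unit}
{\rm(i)} If $\theta\in\cF_0$, then
\[
(nm)^{1/2}(\err)\distr\cN\left(0,\ (1-\gamma)\begin{bmatrix}1-\alpha&0&\alpha-1\\0&1-\beta&\beta-1\\ \alpha-1&\beta-1&1+\gamma\end{bmatrix}\right).
\]
{\rm(ii)} If $\theta\in\cE_0$, then with $\chi(y):=\int_0^1(1-s)(1-sy/c)_+\,ds$,
\[
nm^{1/2}(\err)\distr\cN\big(0,\Omega(\chi)^{-1}\big).
\]
{\rm(iii)} In Case B put $S_n(x):=\sum_{k=1}^{n-1}(n-k)x^{2k-2}$, $d_1^2:=mS_n(\alpha)$ and $d_2^2:=nS_m(\beta)$. Then
\[
\err=\frac{\xi_{n,1}}{d_1}(1,0,-\beta)^\top+\frac{\xi_{n,2}}{d_2}(0,1,-\alpha)^\top+o_{\PP}\Big(\frac1{d_1}+\frac1{d_2}\Big),
\]
where $(\xi_{n,1},\xi_{n,2})^\top\distr\cN(0,I_2)$.
\end{Thm}

Some further notation is needed in Case C2. There is exactly one $w_0$ with $\im w_0\ge0$, $|w_0|=1/b$, $|f(w_0)|=a$ and $V(w_0)=c$. It satisfies $V'(w_0)\ne0$, and it is real if and only if $\theta^\circ\in\cF$ (see Section \ref{secthm}). Let $w_n\to w_0$ solve $V(w_n)=m/n$, and put
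\[
\rho_n:=\frac{f(w_n)^n}{w_n^m},\qquad
\be(w):=\big(f(w)^{-i}w^j\big)_{i,j\ge0},\qquad
\zeta:=\sum_{k,\ell\ge1}f(w_0)^{-k}w_0^\ell\,\eps_{k,\ell}.
\]
For identically distributed innovations, let $(\eps'_{i,j})_{i,j\ge0}$ be an independent copy of them. For a nonzero real array $y\in\ell^2$ let $\Xi(y):=\sum y_{i,j}\eps'_{i,j}\big/\sum y_{i,j}^2$. Finally, set
\[
\mathbf u(x):=\Big(x^2,\ \frac{(1-\beta x)^2}\Delta,\ \beta x^2-2x-\frac{\alpha(1-\beta x)^2}\Delta\Big)^{\!\top}.
\]

\begin{Thm}\label{expl}
In Case C we always have $n^{-1}\log|\err|\stoch-\lambda$. Moreover, the following hold.

\noindent{\rm(i)} In Case C1 with $b=1$ and $\theta^\circ\in\cF_0$,
\[
n^{-3/4}a^n(\err)\distr\cN\Big(0,\ \frac{4\sqrt\pi\,\sigma^5(a^2-1)^2(1-\beta)^4}{c-v}\,\mathbf u(1)\mathbf u(1)^\top\Big).
\]
{\rm(ii)} In Case C1 with $b=1$ and $\theta^\circ\in\cE_0$, and with $\psi_c(y):=(c-y)_+$,
\[
n^{1/2}a^n(\err)\distr\cN\big(0,\ (a^2-1)^2\,\Omega(\psi_c)^{-1}\big).
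\]
{\rm(iii)} In Case C2 with $\theta^\circ\in\cF$ and identically distributed innovations,
\[
n^{-5/2}\rho_n(\err)\distr\frac{\sqrt{2\pi}\,\sigma^5\Delta}{c\,w_0^3}\cdot\frac{\Xi(\mathbf y)}\zeta\,\mathbf u(w_0),
\]
where $\mathbf y$ is the component of $\be''(w_0)$ orthogonal in $\ell^2$ to $\be(w_0)$ and $\be'(w_0)$. For Gaussian innovations $\Xi(\mathbf y)/\zeta$ has a Cauchy law.

\noindent{\rm(iv)} In Case C2 with $\theta^\circ\in\cE_3$ and identically distributed innovations, along every subsequence on which $\rho_n/|\rho_n|$ has a limit $\omega$,
\[
n^{-3/2}a^nb^m(\err)\distr\Xi\big(\re(\omega\kappa w_0\zeta\,\mathbf y)\big)\,\big(c\alpha,\,-\beta,\,(c-1)\gamma\big)^\top .
\]
Here $\kappa:=\big(2/(\pi w_0V'(w_0))\big)^{1/2}$ is the principal root, and $\mathbf y$ is the component of $\be'(w_0)$ orthogonal to $\be(w_0)$ and $\be(\overline w_0)$.
\end{Thm}

For Gaussian innovations a single random normalization serves all these regimes.

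\begin{Thm}\label{stud}
Let $\theta\in\R^3\setminus\mathcal V$.

\noindent{\rm(i)} If the innovations are Gaussian, then
\begin{equation}\label{wald}
B_n^{1/2}(\err)\distr\cN(0,I_3).
\end{equation}
{\rm(ii)} Under {\rm(I)} alone, \eqref{wald} holds if $\theta\in\overline\cS$, in Case B if $|\alpha|\wedge|\beta|\le1$, and in Case C1.

\noindent{\rm(iii)} If $\theta$ is explosive, $a,b>1$, and the innovations have the Laplace distribution, then \eqref{wald} fails along some sequence of rectangles with $m/n\to c$.
\end{Thm}

Thus for Gaussian innovations the usual $\chi^2_3$ confidence ellipsoid is asymptotically correct at every $\theta\notin\mathcal V$. In Case B one has $(a,b)=(|\alpha|\vee1,|\beta|\vee1)$. Hence, for each $\theta\notin\mathcal V$ and all but at most two values of $c$, parts (ii) and (iii) decide whether normality can be dropped.

As an example take $\theta=(0.6,0.6,0)^\top$. The corner regime is $2/3<c<3/2$. For $m=n$ the rate is $n^{-5/2}1.44^n$ and the limit is of Cauchy type. For $m=2n$ the rate is $n^{-3/4}1.5^n$, and the limit is normal for all innovations satisfying (I).

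Theorem \ref{unit} settles the questions left open by Baran and Pap (2011). On $\cE_3$ the rate is $n^{3/2}$ and the limit is nonsingular, unlike on the other edges. Comparing part (i) with their theorem gives the values of their series:
\[
\varrho^{(1)}_{\alpha,\beta}=\frac1{(1-|\alpha|)(1-\beta^2)(|\alpha|+|\beta|)},\qquad\varrho^{(2)}_{\alpha,\beta}=0 .
\]
At the vertices, part (iii) agrees with their covariance when $c=1$, the case they prove in detail, and shows that the covariance depends on $c$. In Case C3 we do not identify the limit law under a deterministic normalization.

The proofs use three propositions on $A_n$ and $B_n$. We write $J_n:=\E B_n=\E A_nA_n^\top$, and $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_2$ for the Euclidean, operator and Hilbert--Schmidt norms.

\begin{Pro}\label{PA}
If $\theta\in\cS$, and in Cases A and C1,
\[
J_n^{-1/2}B_nJ_n^{-1/2}\stoch I_3,\qquad J_n^{-1/2}A_n\distr\cN(0,I_3).
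\]
\end{Pro}

\begin{Pro}\label{PB}
In Case B let $d_0^2:=S_n(\alpha)S_m(\beta)$ and $\tau_n:=(B_n)_{3,3}/d_0^2$. Let $U_n$ have the columns $(0,0,1)^\top/d_0$, $(1,0,-\beta)^\top/d_1$ and $(0,1,-\alpha)^\top/d_2$. Then
\[
U_n^\top B_nU_n-\diag(\tau_n,1,1)\stoch0 .
\]
The sequences $\tau_n$, $1/\tau_n$ and $U_n^\top A_n$ are $O_\PP(1)$, and the last two coordinates of $U_n^\top A_n$ converge in law to $\cN(0,I_2)$.
\end{Pro}

\begin{Pro}\label{PC}
In Case C,
\[
n^{-1}\log\|B_n\|\stoch2\lambda,\qquad n^{-1}\log\|B_n^{-1}\|\stoch-2\lambda,\qquad n^{-1}\log|A_n|\stoch\lambda .
\]
\end{Pro}

Three ideas in the proofs come from elsewhere. The separation of early and late innovations goes back to Anderson (1959). The rescaling \eqref{lambda} and the saddle point analysis are standard for coefficients of bivariate rational functions (Pemantle and Wilson, 2002). The moment argument in Lemma \ref{rows}(ii) is the one used for quantum walks by Grimmett et al.\ (2004).

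It remains to describe the symmetries. For $s_1,s_2\in\{-1,1\}$, multiply $X_{k,\ell}$ and $\eps_{k,\ell}$ by $s_1^ks_2^\ell$. This preserves (I), normality and the form of \eqref{model}. It multiplies $\theta$, $\theta^\circ$, $\widehat\theta_n$ and $A_n$ by $\diag(s_1,s_2,s_1s_2)$, conjugates $B_n$ by this matrix, and replaces $f(w)$ by $s_1f(s_2w)$. Transposing the lattice exchanges $\alpha$ with $\beta$, $n$ with $m$ and $a$ with $b$, and replaces $v_\pm$ by $1/v_\mp$. Hence the theorems cover all of Cases A and C1. In Sections 2--5 we assume that $\theta\in\cF_0\cup\cE_0$ in Case A, that $\alpha\ge\beta\ge0$ in Case B, that $\theta^\circ\in\cF_0\cup\cE_0$ in Case C, and that $b=1$ in Case C1.

\section{Covariance structure}

Consider a formal series $g=\sum_{k,\ell\ge0}g_{k,\ell}z^kw^\ell=\sum_kz^kg_k(w)$, and call the $g_k$ its rows. Define an operator on $\R^R$ by
\[
(T(g)y)_{k,\ell}:=\sum_{i=1}^k\sum_{j=1}^\ell g_{k-i,\ell-j}\,y_{i,j}.
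\]
Then $T(g\widetilde g)=T(g)T(\widetilde g)$, and
\begin{equation}\label{norms}
\|T(g)\|_2^2=\sum_{k,\ell}(n-k)_+(m-\ell)_+\,g_{k,\ell}^2,\qquad
\|T(g)\|\le\sum_{k<n}\max_{|w|=1}|g_k(w)|,
\end{equation}
the inequality being valid when the rows are analytic on the closed unit disc.

Let $G(k,\ell)$ denote the coefficients of $1/\varphi=\sum_kz^kf^k/(1-\beta w)$, so that $X=T(1/\varphi)\eps$. For $u\in\R^3$ put $p_u:=u_1z+u_2w+u_3zw$ and $M_u:=T(p_u/\varphi)$. Then
\[
u^\top\bx_t=(M_u\eps)_t,\qquad u^\top B_nu=|M_u\eps|^2,\qquad u^\top J_nu=\|M_u\|_2^2 .
\]
Row $0$ of $p_u/\varphi$ is $u_2w/(1-\beta w)$, and row $k\ge1$ is $f^{k-1}H_u$, where
\begin{equation}\label{Hu}
H_u:=u^\top\mathbf h=\frac{P_u}{(1-\beta w)^2},\qquad
P_u(w):=(u_1+u_3w)(1-\beta w)+u_2w(\alpha+\gamma w).
\end{equation}
If $\Delta\ne0$, then $u\mapsto P_u$ is a bijection onto the real polynomials of degree at most two, and $P_{\mathbf u(x)}=(w-x)^2$.

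On each circle $w=re^{ix}$ with $|\beta|r<1$, the function $|f|^2$ is a ratio of two affine functions of $\cos x$, so it is monotone in $\cos x$. For $w=e^{ix}$, direct expansion gives
\begin{align}
1-|f|^2&=(1-\alpha)(1-\gamma)\frac{|1-w|^2}{|1-\beta w|^2},\quad V(1)=v,\quad V'(1)=\sigma^2&&\text{on }\cF_0,\label{fF}\\
|f|&=1,\qquad V=\frac{1-\alpha^2}{1+\alpha^2+2\alpha\cos x}&&\text{on }\cE_0.\label{fE}
\end{align}
In \eqref{fE} the range of $V$ is $[v_-,v_+]$.

\begin{Lem}\label{rows}
Let $F,H$ be analytic on the closed unit disc with real coefficients. Let $F_{k,\ell},H_{k,\ell}$ be the coefficients of $w^\ell$ in $f^kF$ and $f^kH$, and let $\psi$ be bounded and continuous on $[0,\infty)$. As $k\to\infty$, the following hold.

\noindent{\rm(i)} If $\theta\in\cF_0$, $F=(w-1)^r\widetilde F$ and $H=(w-1)^s\widetilde H$ with $\widetilde F,\widetilde H$ analytic, then $\max_{|w|=1}|f^kF|=O(k^{-r/2})$ and
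\[
k^{(r+s+1)/2}\sum_\ell\psi(\ell/k)F_{k,\ell}H_{k,\ell}\to\psi(v)\widetilde F(1)\widetilde H(1)\,\Gamma_{r,s},
\]
where $\Gamma_{r,s}:=\frac1{2\pi}\int_\R(iy)^r(-iy)^se^{-\sigma^2y^2}dy$.

\noindent{\rm(ii)} If $\theta\in\cE_0$, then
\[
\sum_\ell\psi(\ell/k)F_{k,\ell}H_{k,\ell}\to\frac1{2\pi}\int_{-\pi}^\pi\big(\psi(V)F\overline H\big)(e^{ix})\,dx .
\]
In both parts $\psi$ may be replaced on the left by functions converging to it uniformly.
\end{Lem}

\begin{proof}
Let $D:=w\,d/dw$.

(i) By \eqref{fF}, $|f(e^{ix})|\le e^{-\eta x^2}$ on $[-\pi,\pi]$ for some $\eta>0$, and $|f(e^{iy/\sqrt k})|^{2k}\to e^{-\sigma^2y^2}$. This gives the uniform bound. By Parseval's identity and dominated convergence it also gives the limit for $\psi=1$. Next,
\[
(D-vk)(f^kF)=f^{k-1}\big(k(Df-vf)F+fDF\big),
\]
and $Df-vf$ vanishes at $1$. On the circle this function is therefore at most $Ce^{-\eta(k-1)x^2}(k|x|^{r+1}+|x|^{(r-1)_+})$ in modulus. By Parseval's identity,
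\[
k^{r+1/2}\sum_\ell(\ell/k-v)^2F_{k,\ell}^2=O(1/k).
\]
The inequalities of Chebyshev and Cauchy--Schwarz now allow us to replace $\psi(\ell/k)$ by $\psi(v)$.

(ii) For fixed $j$ we have $k^{-j}D^j(f^kF)=f^k(V^jF+O(1/k))$ on the circle. Hence
\[
\sum_\ell(\ell/k)^jF_{k,\ell}^2\to\frac1{2\pi}\int V^j|F|^2dx .
\]
The limits are the moments of a compactly supported measure, so the method of moments proves the claim for $F=H$. Polarization gives the general case. The last assertion follows from the Cauchy--Schwarz inequality.
\end{proof}

In Case C a superscript $\circ$ marks objects belonging to $\theta^\circ$. Note that
\begin{equation}\label{scale}
f(w/b)=af^\circ(w),\qquad V(w/b)=V^\circ(w),\qquad G(k,\ell)=a^kb^\ell G^\circ(k,\ell).
\end{equation}

\begin{Lem}\label{geom}
In Case C we have $\theta^\circ\in\cF\cup\cE_3$. If $a>1$ then $c\ge v_-$, and if $b>1$ then $c\le v_+$. For a given $\theta$, Case C3 occurs for at most four values of $c$, and with $a\wedge b=1$ for at most two.
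\end{Lem}

\begin{proof}
Since $(a,b)\ne(1,1)$, minimality forces $\theta^\circ\in\partial\cS$. Also $\Delta^\circ=\Delta/(ab)\ne0$. So after a sign change $\theta^\circ\in\cF_0\cup\cE_0$.

Replace $(a,b)$ by $(ae^{tx},be^{ty})$. The constraints active at $t=0$ are $\varphi^\circ(1,1)\ge0$ and, on $\cE_0$, also $\varphi^\circ(-1,-1)\ge0$. Their derivatives at $t=0$ are
\[
(1-\beta^\circ)x+(1-\alpha^\circ)y\qquad\text{and}\qquad(1-\alpha^\circ)x+(1+\alpha^\circ)y .
\]
Each is a positive multiple of $x+v_-y$ or of $x+v_+y$. If $a>1$ and $c<v_-$, take $y=1$ and $-v_-<x<-c$. If $b>1$ and $c>v_+$, take $y=-1$ and $v_+<x<c$. In both situations the new pair is admissible for small $t>0$, while $x+cy<0$. This contradicts minimality.

Thus in Case C3 we have $b=1$ and $c=v_-$, or $a=1$ and $c=v_+$, or $\theta^\circ\in\cE_3$ and $c=v_\pm$. If $b=1$, then $|\beta|<1$, and $\theta^\circ$ is the only boundary point on the segment from $(0,\beta,0)^\top\in\cS$ to $\theta$. This gives one value of $c$, and $a=1$ gives another. If $\theta^\circ\in\cE_3$, then $|\alpha^\circ|^2=|\alpha\beta/\gamma|$, which gives two more.
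\end{proof}

\begin{Lem}\label{growth}
In Case C we have $|G(k,\ell)|\le Ca^kb^\ell$. Moreover, fix $d\in\mathbb N$ and $\eta>0$. For all large $n$, every real polynomial $P$ of degree at most $d$ satisfies
\[
\max_{0\le k\le n-3,\ 0\le\ell<m}\Big|[w^\ell]\frac{f^kP}{(1-\beta w)^3}\Big|\ge e^{n(\lambda-\eta)}|P|,
\]
where $|P|$ is the norm of the coefficient vector.
\end{Lem}

\begin{proof}
The first claim follows from \eqref{scale}, since $|\beta^\circ|<1$ and $|f^\circ|\le1$ on the unit circle.

For the second, let $v_*$ be the point of $[v_-,v_+]$ nearest to $c$, and let $s:=1\wedge(c/v_*)$. By Lemma \ref{geom}, $v_*<c$ implies $b=1$, and $v_*>c$ implies $a=1$. In all cases, therefore,
\[
s(\log a+v_*\log b)=\lambda .
\]
Take a small $\delta>0$ and put $k:=\lfloor(1-\delta)sn\rfloor$. Choose a continuous $\psi$ with $0\le\psi\le1$ and $\psi(v_*)=1$, supported in $\{y:|y-v_*|\le\delta v_*\}$. The coefficient in the statement equals $a^kb^\ell F_{k,\ell}$, where $F:=P(w/b)/(1-\beta^\circ w)^3$ and $F_{k,\ell}$ is formed with $f^\circ$.

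Apply Lemma \ref{rows} to the basis $(w-1)^r/(1-\beta^\circ w)^3$, $0\le r\le d$. The limit matrix is a Gram matrix of linearly independent functions, since in part (ii) $\psi(V^\circ)>0$ on an arc. Hence, for large $n$ and all $P$,
\[
\sum_\ell\psi(\ell/k)F_{k,\ell}^2\ge C^{-1}k^{-d-1/2}|P|^2 .
\]
So some $\ell$ with $|\ell-v_*k|\le\delta v_*k$ has $F_{k,\ell}^2\ge C^{-1}k^{-d-3/2}|P|^2$. For this $\ell$ we have $\ell\le(1-\delta^2)cn<m$ and $a^kb^\ell\ge C^{-1}e^{(1-\delta)^2n\lambda}$. It remains to take $\delta$ small.
\end{proof}

\begin{Pro}\label{cov}
If $\theta\in\cS$, and in Cases A and C1, there are a basis $u^0,u^1,u^2$ and numbers $d_r=d_r(n,m)$ with the following properties. First, $\|M_{u^r}\|=o(d_r)$. Second, if $U_n$ has the columns $u^r/d_r$, then $U_n^\top J_nU_n$ tends to a positive definite matrix $\mathcal K$. In Cases A and C1 they are as follows.
\begin{itemize}
\item[\rm(a)] For $\theta\in\cF_0$: $u^0=(0,0,1)^\top$, $u^1=(1,0,-1)^\top$, $u^2=(0,1,-1)^\top$, $d_0=\|M_{u^0}\|_2\ge C^{-1}n^{5/4}$, $d_1=d_2=(nm)^{1/2}$, and
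\[
\mathcal K^{-1}=\diag\big(1,\ (1-\alpha)(1-\gamma),\ (1-\beta)(1-\gamma)\big).
\]
\item[\rm(b)] For $\theta\in\cE_0$: the standard basis, $d_r=nm^{1/2}$, and $\mathcal K=\Omega(\chi)$.
\item[\rm(c)] In Case C1 with $\theta^\circ\in\cF_0$: $P_{u^r}=(w-1)^r$, $d_r=a^nn^{1/4-r/2}$, and
\[
\mathcal K=(c-v)(a^2-1)^{-2}(1-\beta)^{-4}\,(\Gamma_{r,s})_{r,s=0}^2 .
\]
\item[\rm(d)] In Case C1 with $\theta^\circ\in\cE_0$: the standard basis, $d_r=a^nn^{1/2}$, and $\mathcal K=(a^2-1)^{-2}\Omega(\psi_c)$.
\end{itemize}
\end{Pro}

\begin{proof}
We use \eqref{norms} throughout. If $\theta\in\cS$, then $|\beta|<1$ and $\max_{|w|=1}|f|=\max|f(\pm1)|<1$. So $\|M_u\|=O(1)$, and $J_n/(nm)$ tends to the Gram matrix of the coefficient arrays of $z/\varphi$, $w/\varphi$ and $zw/\varphi$. These arrays are linearly independent.

(a) Let $g^r$ be the coefficient array of $p_{u^r}/\varphi$. We have
\[
H_{u^0}=\frac w{1-\beta w},\qquad H_{u^1}=\frac{1-w}{1-\beta w},\qquad H_{u^2}=-\frac{(1-\alpha)w}{1-\beta w}H_{u^1}.
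\]
Lemma \ref{rows}(i) gives $\|M_{u^0}\|=O(n)$ and $\|M_{u^1}\|+\|M_{u^2}\|=O(n^{1/2})$. It also gives $\sum_{\ell\le2vk}(g^0_{k,\ell})^2\ge C^{-1}k^{-1/2}$ for large $k$. Summing over $k\le\delta n$ with a small $\delta$ yields $d_0^2\ge C^{-1}n^{5/2}$.

By \eqref{fF}, for $|w|=1$ and $w\ne1$,
\[
\sum_{k\ge1}|f^{k-1}H_{u^1}|^2=\frac1{(1-\alpha)(1-\gamma)}.
\]
Row $0$ of $g^1$ vanishes, so this constant equals $\sum(g^1_{k,\ell})^2$. Also $\sum g^1_{k,\ell}g^2_{k,\ell}=0$, because $w/(1-\beta w)$ has mean zero on the circle. By transposition, $\sum(g^2_{k,\ell})^2=1/((1-\beta)(1-\gamma))$. Dominated convergence now gives the block $r,s\in\{1,2\}$ of $\mathcal K$.

For the remaining entries, split $g^r$, $r=1,2$, into a finitely supported array and an array of $\ell^2$ norm at most $\eta$. Their contributions to $(u^r)^\top J_nu^0$ are $O(nm)=o(d_0d_r)$ and at most $\eta d_0d_r$ in modulus, respectively.

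(b) Here $\|M_u\|=O(n)$. For $g=p_u/\varphi$, Lemma \ref{rows}(ii) and bounded convergence give
\[
\frac{u^\top J_nu}{n^2m}=\frac1n\sum_{k<n}\Big(1-\frac kn\Big)\sum_\ell\Big(1-\frac\ell m\Big)_+g_{k,\ell}^2\to\frac1{2\pi}\int\chi(V)|H_u|^2dx .
\]
The limit is $u^\top\Omega(\chi)u$, and it is positive for $u\ne0$.

(c) Row $k\ge1$ of $p_{u^r}/\varphi$ is $a^{k-1}(f^\circ)^{k-1}(w-1)^r/(1-\beta w)^2$. Hence $\|M_{u^r}\|=O(a^nn^{-r/2})$. Row $0$ is negligible. By Lemma \ref{rows}(i), for fixed $j\ge1$ the contribution of row $n-j$ to $(u^r)^\top J_nu^s/(d_rd_s)$ tends to
\[
ja^{-2j-2}(c-v)(1-\beta)^{-4}\Gamma_{r,s}.
\]
Since $n/(n-j)\le j+1$, this contribution is bounded by $Cj(j+1)^{5/2}a^{-2j}$ for all $j<n$. We may therefore sum the limits, and $\sum_{j\ge1}ja^{-2j-2}=(a^2-1)^{-2}$.

(d) Here $\|M_u\|=O(a^n)$. By Lemma \ref{rows}(ii), the normalized contribution of row $n-j$ is $O(ja^{-2j})$ and tends to $ja^{-2j-2}\Omega(\psi_c)$. This matrix is positive definite, because $V<c$ on an arc.
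\end{proof}

\section{Proof of Proposition \ref{PA}}

Order the sites lexicographically. Call $(y_t)$ \emph{predictable} if each $y_t$ is a function of the innovations preceding $t$. We begin with three consequences of (I).

\begin{Lem}\label{quad}
Let $M,M'$ be deterministic operators on $\R^R$, depending on $n$, with bounded Hilbert--Schmidt norms. If $\|M\|\to0$, then $\langle M\eps,M'\eps\rangle-\E\langle M\eps,M'\eps\rangle\stoch0$. If the largest Euclidean norm $\nu$ of a row of the matrix $M$ tends to $0$, then $\max_t|(M\eps)_t|\stoch0$.
\end{Lem}

\begin{proof}
Given $\eta>0$, truncation and centring give $\eps=\eps^{(1)}+\eps^{(2)}$, where each part has independent centred coordinates, $|\eps_t^{(1)}|\le C_\eta$ and $\E(\eps_t^{(2)})^2\le\eta^2$. Since $\E|M\eps^{(2)}|^2\le\eta^2\|M\|_2^2$, and likewise for $M'$, replacing $\eps$ by $\eps^{(1)}$ changes both quantities by $O(\eta)$ in $L_1$. Finally,
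\[
\operatorname{Var}\langle M\eps^{(1)},M'\eps^{(1)}\rangle\le C'_\eta\|M^\top M'\|_2^2\le C'_\eta\|M\|^2\|M'\|_2^2
\]
and $\E\sum_t(M\eps^{(1)})_t^4\le C'_\eta\nu^2\|M\|_2^2$.
\end{proof}

\begin{Lem}\label{clt}
Let $y_t\in\R^d$, $d\le3$, be predictable with $\sum_ty_ty_t^\top\stoch I_d$. If $\max_t|y_t|\stoch0$, or if the innovations are Gaussian, then $\sum_ty_t\eps_t\distr\cN(0,I_d)$.
\end{Lem}

\begin{proof}
Replace $y_t$ by $0$ as soon as $\sum_{s\le t}|y_s|^2>4$. This preserves predictability and changes nothing with probability tending to one. Under the first assumption, uniform integrability gives the conditional Lindeberg condition, and the martingale central limit theorem applies (Hall and Heyde, 1980, Corollary 3.1). Under the second, successive conditioning gives
\[
\E\exp\Big(i\sum_tu^\top y_t\eps_t+\frac12\sum_t(u^\top y_t)^2\Big)=1,\qquad u\in\R^d .
\]
The second sum is bounded and tends to $|u|^2$ in probability, so the characteristic functions converge.
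\end{proof}

\begin{Lem}\label{anti}
There is a $\delta_0>0$ such that $\PP(|\eps_t-x|\le\delta_0)\le1-\delta_0$ for all $t$ and $x$. If at least $K$ terms of a real square summable array $(y_t)$ have modulus at least $r>0$, then $\PP(|\sum y_t\eps_t|\le\delta_0r)\le CK^{-1/2}$.
\end{Lem}

\begin{proof}
If the first claim failed, then $\eps_{t_j}-x_j\stoch0$ for some sites $t_j$ and constants $x_j$. The $x_j$ would be bounded by tightness, and uniform integrability would give $\operatorname{Var}\eps_{t_j}\to0$, contrary to (I).

The second claim follows from the Kolmogorov--Rogozin inequality (Rogozin, 1961). With $Q(Y):=\sup_x\PP(|Y-x|\le h)$, it states that $Q(\sum Y_j)\le C\big(\sum(1-Q(Y_j))\big)^{-1/2}$ for independent $Y_j$, where $C$ is absolute. Take $h=\delta_0r$.
\end{proof}

We now prove the proposition. Take $U_n$ from Proposition \ref{cov}. The matrix $W_n:=U_n^{-1}J_n^{-1/2}$ satisfies $W_n^\top(U_n^\top J_nU_n)W_n=I_3$, so it is bounded. Consequently each column $u$ of $J_n^{-1/2}=U_nW_n$ has $\|M_u\|\to0$ and $\|M_u\|_2=1$. Put $y_t:=J_n^{-1/2}\bx_t$. Lemma \ref{quad} gives $\sum y_ty_t^\top\stoch I_3$ and $\max|y_t|\stoch0$, and Lemma \ref{clt} completes the proof. \qed

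\section{Proof of Proposition \ref{PB}}\label{secB}

Recall that $\alpha\ge\beta\ge0$, so $\alpha\ge1$. Write the columns of $U_n$ as $u^r/d_r$, and put $M_r:=M_{u^r}$. Since $\varphi=(1-\alpha z)(1-\beta w)$,
\[
M_0=L_\alpha\otimes L_\beta,\qquad M_1=L_\alpha\otimes I_m,\qquad M_2=I_n\otimes L_\beta .
\]
Here $L_\alpha$ is the $n\times n$ matrix with entries $\alpha^{k-1-i}$ for $i<k$ and $0$ otherwise, and $L_\beta$ is the analogous $m\times m$ matrix. The three operators have disjoint supports, and $\|M_r\|_2=d_r$. So $U_n^\top J_nU_n=I_3$, which shows that $\tau_n$ and $U_n^\top A_n$ are $O_\PP(1)$.

Further, $\|M_1\|\le d_1m^{-1/2}$ and $\|M_2\|\le d_2n^{-1/2}$. Lemmas \ref{quad} and \ref{clt} therefore give all the other assertions, except the one on $1/\tau_n$.

If $\beta<1$, then $\|M_0\|/d_0\le(1-\beta)^{-1}S_m(\beta)^{-1/2}\to0$, so $\tau_n\stoch1$. Let $\beta\ge1$. For unit vectors $x\in\R^n$ and $y\in\R^m$,
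\begin{equation}\label{tau}
\tau_n^{1/2}\ge\Big|\sum_{k,\ell}x'_ky'_\ell\,\eps_{k,\ell}\Big|,\qquad
x':=\frac{L_\alpha^\top x}{S_n(\alpha)^{1/2}},\quad y':=\frac{L_\beta^\top y}{S_m(\beta)^{1/2}}.
\end{equation}
If $\alpha>1$, let $x$ be the last coordinate vector. Then $x'$ converges in $\ell^2$ to $((\alpha^2-1)\alpha^{-k-1})_{k\ge1}$. If $\alpha=1$, let $x$ be constant. Then $|x'|^2\to2/3$ and $\max|x'_k|\to0$. Choose $y$ in the same way.

For $\beta=1$, the sum in \eqref{tau} has a nondegenerate normal limit by Lemma \ref{clt}. For $\beta>1$, any fixed number of its coefficients stay bounded away from zero, and Lemma \ref{anti} applies. In both situations $1/\tau_n=O_\PP(1)$. \qed

\section{Proof of Proposition \ref{PC}}\label{secC}

By Lemma \ref{growth}, $\E\operatorname{tr}B_n=\E|A_n|^2\le Cn^4a^{2n}b^{2m}=e^{2n\lambda+o(n)}$. Markov's inequality gives the upper bounds for $\|B_n\|$ and $|A_n|$. It remains to bound the least eigenvalue of $B_n$, and $|A_n|$, from below.

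Fix $\eta>0$ and $K\in\mathbb N$, and condition on all innovations except $\xi:=(\eps_{1,1},\dots,\eps_{1,K})$. Call a value of $\xi$ \emph{bad} if $|M_u\eps|\le e^{n(\lambda-2\eta)}$ for some unit vector $u$. We show that any two bad values are close.

Let $\xi,\xi^*$ be bad, with innovation arrays $\eps,\eps^*$ and unit vectors $u,u^*$. The operators $T(g)$ commute, so
\[
T(p_up_{u^*}/\varphi)(\eps-\eps^*)=T(p_{u^*})M_u\eps-T(p_u)M_{u^*}\eps^* .
\]
The right side has norm at most $2\sqrt3\,e^{n(\lambda-2\eta)}$. Put $Q(w):=\sum_{j=1}^K(\xi_j-\xi_j^*)w^{j-1}$. For $k,\ell\ge0$, the entry $(k+3,\ell+1)$ of the left side is
\[
[w^\ell]\,\frac{f^kP_uP_{u^*}Q}{(1-\beta w)^3}.
\]
A product of nonzero polynomials is nonzero, so compactness of the unit spheres gives $|P_uP_{u^*}Q|\ge C_K^{-1}|\xi-\xi^*|$. Lemma \ref{growth} now yields
\[
|\xi-\xi^*|\le2\sqrt3\,C_Ke^{-\eta n}\le\delta_0
\]
for all $n$ beyond a deterministic threshold. By Lemma \ref{anti}, the bad set then has conditional probability at most $(1-\delta_0)^K$. Since $K$ and $\eta$ are arbitrary, the first two statements follow.

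For the third statement, define the set of early sites
\[
R':=\{(k,\ell)\in R:a^kb^\ell\le e^{n\lambda/2}\},
\]
and let $\mathcal G$ be the $\sigma$-algebra generated by $\eps_t$, $t\in R'$. Put $\widetilde\bx_t:=0$ for $t\in R'$ and $\widetilde\bx_t:=\E(\bx_t\mid\mathcal G)$ otherwise, and let $\widetilde A_n:=\sum\widetilde\bx_t\eps_t$.

The coefficient of $\eps_{i,j}$ in $\bx_{k,\ell}$ is $O(a^{k-i}b^{\ell-j})$. This is at most $e^{n\lambda/2+o(n)}$ if $(k,\ell)\in R'$ or $(i,j)\notin R'$, and only such terms occur in $\bx_{k,\ell}-\widetilde\bx_{k,\ell}$. These differences are predictable, so
\begin{equation}\label{split}
\E|A_n-\widetilde A_n|^2=\E\sum_t|\bx_t-\widetilde\bx_t|^2\le e^{n\lambda+o(n)}.
\end{equation}
For $1/2<s<1$, apply the first statement to the rectangle $R_{\lfloor sn\rfloor,\lfloor sm\rfloor}$. Together with \eqref{split}, it shows that the maximum of $|\widetilde\bx_t|$ over this rectangle is $e^{sn\lambda+o_\PP(n)}$.

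Use this for $3K$ different values $s\in(1-\eta,1)$, where $\eta<1/2$. With probability tending to one the maxima are different, so they are attained at different sites. One of the three coordinates of $\widetilde\bx_t$ then has modulus at least $e^{(1-\eta)n\lambda}$ at $K$ sites outside $R'$. Lemma \ref{anti}, applied conditionally on $\mathcal G$, gives
\[
\limsup_n\PP\big(|\widetilde A_n|\le\delta_0e^{(1-\eta)n\lambda}\big)\le CK^{-1/2}.
\]
With \eqref{split} this proves the third statement. \qed

\section{Proofs of Theorems \ref{unit} and \ref{expl}}\label{secthm}

For every invertible matrix $U$,
\begin{equation}\label{change}
\err=U\xi_n,\qquad\xi_n:=(U^\top B_nU)^{-1}U^\top A_n .
\end{equation}
With $U=U_n$ from Proposition \ref{cov}, Proposition \ref{PA} gives $\xi_n\distr\cN(0,\mathcal K^{-1})$. Parts (a), (b) and (d) of Proposition \ref{cov} then yield Theorem \ref{unit}(i), (ii) and Theorem \ref{expl}(ii).

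In part (c) the dominant term is the one with $u^2=\mathbf u(1)$ and $d_2=a^nn^{-3/4}$. Since $\Gamma_{0,1}=\Gamma_{1,2}=0$ and
\[
\Gamma_{2,2}-\Gamma_{0,2}^2/\Gamma_{0,0}=(4\sqrt\pi\,\sigma^5)^{-1},
\]
we obtain Theorem \ref{expl}(i).

Theorem \ref{unit}(iii) follows from \eqref{change} and Proposition \ref{PB}, because $d_0^2/d_2^2=S_n(\alpha)/n\to\infty$ for $\alpha\ge1$. The first assertion of Theorem \ref{expl} follows from Proposition \ref{PC} and the inequalities
\[
|A_n|/\|B_n\|\le|\err|\le\|B_n^{-1}\|\,|A_n| .
\]

In the rest of this section we are in Case C2. We make no sign change, as it might destroy the identical distribution of the innovations. Write $z=z(w):=1/f(w)$.

\medskip\noindent\textbf{The saddle points.} We use \eqref{fF}--\eqref{scale} and Lemma \ref{geom}.

Suppose $\theta^\circ\in\cF$. On the circle $|w|=1/b$, the function $|f|$ attains its maximum $a$ at a single point $w_0=\pm1/b$. There $V(w_0)=v=c$ and $w_0V'(w_0)=\sigma^2$. So $w_n$ exists and is real for large $n$. By the monotonicity noted before \eqref{fF}, $w_n$ maximizes $|f|$ on $|w|=|w_n|$. Let $\mathcal A_n:=\{w_ne^{ix}:|x|\le\delta\}$ with a small fixed $\delta>0$. On the rest of the circle $|f|\le q_1|f(w_n)|$, with a constant $q_1<1$.

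Suppose $\theta^\circ\in\cE_3$. Then $|f|=a$ on the whole circle $|w|=1/b$, which we take as $\mathcal A_n$. Since $v_-<c<v_+$, the equation $V=c$ has two simple nonreal roots $w_0,\overline w_0$ on this circle. The same holds for $V=m/n$ when $n$ is large. In particular $|\rho_n|=a^nb^m$.

Since $a,b>1$, there is a domain $\mathcal D$ on which $|z|,|w|,|\beta w|\le q<1$, and which contains a fixed neighbourhood of the sets $\mathcal A_n$ for large $n$. It is a disc around $w_0$ in the first case and an annulus in the second. Define
\[
\cL_n(h):=\frac1{2\pi i}\int_{\mathcal A_n}f(w)^nw^{-m}h(w)\frac{dw}w,\qquad
Z(w):=\sum_{k,\ell\ge1}z^kw^\ell\eps_{k,\ell}.
\]
Almost surely $Z$ is bounded and analytic on $\mathcal D$. Infinitely many of the numbers $\re(z(w_0)w_0^\ell)$ are nonzero, so Lemma \ref{anti} gives $Z(w_0)=\zeta\ne0$ almost surely.

\medskip\noindent\textbf{The regressors near the corner.} Put $G=0$ when an index is negative. We claim that for some $\eta>0$ with $q\le e^{-\eta}$, and all $i,j\ge0$,
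\begin{equation}\label{Gapprox}
\Big|G(n-i,m-j)-\cL_n\Big(\frac{z^iw^j}{1-\beta w}\Big)\Big|\le C|\rho_n|e^{-\eta(n+i+j)}.
\end{equation}
If $i+j\le n/2$, then by Cauchy's formula the difference is the integral over the rest of the circle. It vanishes when $\theta^\circ\in\cE_3$, and it is $O(|\rho_n|q^{i+j}q_1^{n/2})$ otherwise. If $i+j>n/2$, then both terms are $O(|\rho_n|q^{i+j})$. This proves \eqref{Gapprox}.

Let $\mathbb B$ be the space of arrays with the norm $\sup_{i,j\ge0}|y_{i,j}|e^{\eta(i+j)/2}$. The function $\be:\mathcal D\to\mathbb B$ is bounded and analytic. Put $Y(u):=(u^\top\bx_{n-i,m-j})_{i,j\ge0}$. By \eqref{Hu},
\[
\frac{p_u(z(w),w)}{1-\beta w}=zH_u=\frac{P_u}{(\alpha+\gamma w)(1-\beta w)}.
\]
Insert \eqref{Gapprox} into $X=T(1/\varphi)\eps$ and bound the expected sum of the weighted errors. This gives, in $\mathbb B$ and uniformly for $|u|\le1$,
\begin{equation}\label{Y}
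Y(u)=\cL_n(zH_uZ\be)+O_\PP(|\rho_n|e^{-\eta n}).
\end{equation}

In each of the two cases we shall find real vectors $u^0,u^1,u^2$, depending on $n$ and convergent almost surely, such that
\begin{equation}\label{frame}
Y(u^r)=d_r\big(y_r+o_\PP(1)\big)\quad\text{in }\mathbb B,\qquad d_2=o(d_0),\quad d_2=o(d_1).
\end{equation}
Here the $d_r$ are nonzero real numbers, and $y_0,y_1,y_2$ are almost surely linearly independent.

Let $\eps^{(n)}:=(\eps_{n-i,m-j})_{i,j\ge0}$, completed by zeros. Then $u^\top B_nu=\langle Y(u),Y(u)\rangle$ and $u^\top A_n=\langle Y(u),\eps^{(n)}\rangle$. The functional $\langle\,\cdot\,,\eps^{(n)}\rangle$ on $\mathbb B$ has norm $O_\PP(1)$. So \eqref{frame} and \eqref{change}, with the columns $u^r/d_r$, imply
\begin{equation}\label{reg}
d_2(\err)=\frac{\langle y^\perp,\eps^{(n)}\rangle}{\langle y^\perp,y^\perp\rangle}\,u^2+o_\PP(1),
\end{equation}
where $y^\perp$ is the component of $y_2$ orthogonal to $y_0$ and $y_1$.

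For a fixed $\mathbf y\in\mathbb B$ we also have
\begin{equation}\label{indep}
\Big(\zeta,\ \sum\mathbf y_{i,j}\eps^{(n)}_{i,j}\Big)\distr\Big(\zeta,\ \sum\mathbf y_{i,j}\eps'_{i,j}\Big).
\end{equation}
Indeed, both series are approximated in $L_2$, uniformly in $n$, by finite sums, and for large $n$ these sums involve disjoint sets of innovations.

\medskip\noindent\textbf{Proof of Theorem \ref{expl}(iii).} For $w=w_ne^{ix}$,
\[
f(w)^nw^{-m}=\rho_n\exp\big(-n\,w_nV'(w_n)x^2/2+O(n|x|^3)\big).
\]
If $\delta$ is small, the exponential has modulus at most $e^{-n\sigma^2x^2/4}$ on $\mathcal A_n$. Put $s_n:=\rho_n(2\pi\sigma^2n)^{-1/2}$. The substitution $x=y/\sqrt n$ and dominated convergence give
\begin{equation}\label{laplace}
\cL_n\big((w-w_n)^rh\big)=s_nn^{-r/2}\big(\mu_rh(w_0)+o(1)\big),\qquad r\ge0,
\end{equation}
uniformly over analytic $h$ bounded by one on $\mathcal D$. Here $\mu_r$ is $(iw_0/\sigma)^r$ times the $r$th standard normal moment. Thus $(\mu_0,\dots,\mu_4)=(1,0,\mu,0,3\mu^2)$ with $\mu:=-w_0^2/\sigma^2$. By uniformity, \eqref{laplace} also holds for $\mathbb B$-valued $h$.

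The polynomial $P_u$ is an arbitrary real quadratic, and $Z(w_0)\ne0$. So for large $n$ there are unique real vectors $\bar u^s$, $s=0,1,2$, with
\[
zH_{\bar u^s}Z=(w-w_n)^s+O\big((w-w_n)^3\big).
\]
They converge almost surely. Since $V(w_0)=c$,
\[
\bar u^2\to\frac{(\alpha+\gamma w_0)(1-\beta w_0)}\zeta\,\mathbf u(w_0)=\frac{\Delta w_0}{c\,\zeta}\,\mathbf u(w_0).
\]
By \eqref{laplace}, for $0\le s,j\le2$,
\begin{equation}\label{hankel}
\cL_n\big(zH_{\bar u^s}Z\,(w-w_n)^jh\big)=s_nn^{-(s+j)/2}\big(\mu_{s+j}h(w_0)+o(1)\big).
\end{equation}

Now put $u^r:=\sum_{s\le r}t_{r,s}n^{(s-r)/2}\bar u^s$ with $t_{r,r}=1$, and determine the other coefficients from
\[
\cL_n\big(zH_{u^r}Z\,(w-w_n)^j\big)=0,\qquad 0\le j<r .
\]
By \eqref{hankel} these are the real linear equations $\sum_{s\le r}t_{r,s}(\mu_{s+j}+o(1))=0$. They are solvable for large $n$, with $t_{1,0}\to0$, $t_{2,1}\to0$ and $t_{2,0}\to-\mu$.

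In $\cL_n(zH_{u^r}Z\be)$ we may therefore subtract from $\be$ its Taylor polynomial of degree $r-1$ at $w_n$. The remainder is $(w-w_n)^rh$, where $h$ is uniformly bounded on $\mathcal D$ and $h(w_0)\to\be^{(r)}(w_0)/r!$. Since $\sum_st_{r,s}\mu_{s+r}\to r!\,\mu^r$, relations \eqref{Y} and \eqref{hankel} give \eqref{frame} with
\[
d_r=s_n(\mu/n)^r,\qquad y_r=\be^{(r)}(w_0).
\]
The $y_r$ are linearly independent, because $1,w,w^2$ are among the coordinates of $\be$. Finally,
\[
d_2=\frac{w_0^4}{\sqrt{2\pi}\,\sigma^5}\,n^{-5/2}\rho_n\qquad\text{and}\qquad u^2-\bar u^2\to0,
\]
so \eqref{reg} and \eqref{indep} prove the claim.

\medskip\noindent\textbf{Proof of Theorem \ref{expl}(iv).} For $w=e^{ix}/b$ we have $f^nw^{-m}=|\rho_n|e^{in\Phi_n(x)}$, where $\Phi_n$ is real and $\Phi_n'=V-m/n$. The two stationary points correspond to $w_n$ and $\overline w_n$, and they are nondegenerate uniformly in $n$. We use the stationary phase formula, whose error is uniform in such families (H\"ormander, 1983, Section 7.7). If $h$ is analytic and bounded by one on $\mathcal D$, and $h(\overline w)=\overline{h(w)}$, it gives
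\[
\cL_n(h)=|\rho_n|n^{-1/2}\big(\re(\omega\kappa h(w_0))+o(1)\big)
\]
along the subsequence considered, uniformly in $h$. Again this extends to $\mathbb B$-valued $h$.

As $w_0$ is not real, $P_u(w_0)$ takes every complex value. Choose $u^0$ and $u^1$ so that $\omega\kappa\,(zH_uZ)(w_0)$ equals $1$ and $-i$, respectively. By \eqref{Y}, the expansions in \eqref{frame} for $r=0,1$ hold with
\[
d_0=d_1=|\rho_n|n^{-1/2},\qquad y_0=\re\be(w_0),\qquad y_1=\im\be(w_0).
\]
With $c_n:=m/n$, let $u^2:=(c_n\alpha,-\beta,(c_n-1)\gamma)^\top$. Then $zH_{u^2}=c_n-V$. Integration by parts on the circle gives the exact identity
\[
\cL_n\big((c_n-V)h\big)=n^{-1}\cL_n(wh').
\]
So the expansion for $r=2$ holds with $d_2=|\rho_n|n^{-3/2}$ and $y_2=\re\big(\omega\kappa w_0(Z\be)'(w_0)\big)$. It follows that $y^\perp=\re(\omega\kappa w_0\zeta\,\mathbf y)$.

The coordinates $1,w,w^2,w^3$ show that $\be(w_0)$, $\be(\overline w_0)$, $\be'(w_0)$ and $\be'(\overline w_0)$ are linearly independent. Hence so are $\re\mathbf y$ and $\im\mathbf y$, and $y^\perp\ne0$ almost surely. The claim follows from \eqref{reg} and \eqref{indep}. \qed

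\section{Proof of Theorem \ref{stud}}

To prove \eqref{wald} it suffices to find symmetric matrices $\widetilde B_n$, positive definite with probability tending to one, such that
\begin{equation}\label{suff}
\widetilde B_n^{-1/2}B_n\widetilde B_n^{-1/2}\stoch I_3,\qquad\widetilde B_n^{-1/2}A_n\distr\cN(0,I_3).
\end{equation}
Indeed, $O_n:=B_n^{-1/2}\widetilde B_n^{1/2}$ then satisfies $O_n^\top O_n\stoch I_3$. As a product of two positive definite matrices, it has positive eigenvalues. The only orthogonal matrix with nonnegative eigenvalues is $I_3$, so $O_n\stoch I_3$ by compactness. Since $B_n^{1/2}(\err)=O_n\widetilde B_n^{-1/2}A_n$, this gives \eqref{wald}.

If $\theta\in\cS$, and in Cases A and C1, Proposition \ref{PA} gives \eqref{suff} with $\widetilde B_n=J_n$.

In Case B let $\alpha\ge\beta\ge0$, and use the notation of Section \ref{secB}. If $\beta<1$, then $\|M_r\|=o(d_r)$ for all $r$, and the proof of Proposition \ref{PA} applies unchanged. Otherwise $\alpha>1$, because $\theta\notin\mathcal V$. Let $\Pi$ be the coordinate projection onto the sites $(k,\ell)$ with $k\le\sqrt n$. From $S_n(\alpha)\sim\alpha^{2n}/(\alpha^2-1)^2$ we get
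\begin{equation}\label{early}
\|\Pi M_r\|_2=o(d_r)\quad(r=0,1,2),\qquad\|M_0(I-\Pi)\|_2=o(d_0).
\end{equation}
Thus $\widetilde\tau_n:=|M_0\Pi\eps|^2/d_0^2+1/n$ satisfies $\widetilde\tau_n-\tau_n\stoch0$. Define $\widetilde B_n$ by $U_n^\top\widetilde B_nU_n=\diag(\widetilde\tau_n,1,1)$. Then $\widetilde B_n^{-1/2}$ is an orthogonal matrix times $\diag(\widetilde\tau_n^{-1/2},1,1)U_n^\top$. So Proposition \ref{PB} gives the first relation in \eqref{suff}.

Put $y_{k,\ell}:=\widetilde B_n^{-1/2}\bx_{k,\ell}$ for $k>\sqrt n$, and $y_{k,\ell}:=0$ otherwise. These vectors are predictable. By \eqref{early} and $1/\widetilde\tau_n=O_\PP(1)$,
\[
\sum_ty_ty_t^\top\stoch I_3,\qquad\widetilde B_n^{-1/2}A_n-\sum_ty_t\eps_t\stoch0 .
\]
For Gaussian innovations, Lemma \ref{clt} gives the second relation in \eqref{suff}. If $\beta=1$, every row of $M_0/d_0$ has squared norm at most $m/S_m(1)\to0$. Then $\max|y_t|\stoch0$ by Lemma \ref{quad}, so normality is not needed.

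In Case C with Gaussian innovations, let $\widetilde B_n:=\sum\widetilde\bx_t\widetilde\bx_t^\top$, with $\widetilde\bx_t$ as in Section \ref{secC}. By Proposition \ref{PC}, the least singular value of the matrix with rows $\bx_t^\top$ is $e^{n\lambda+o_\PP(n)}$. By \eqref{split}, passing to $\widetilde\bx_t$ perturbs this matrix, and $A_n$, by $o_\PP(e^{2n\lambda/3})$. This gives the first relation in \eqref{suff}, and also $\widetilde B_n^{-1/2}(A_n-\widetilde A_n)\stoch0$. Given $\mathcal G$, the vector $\widetilde A_n$ has exactly the law $\cN(0,\widetilde B_n)$, which gives the second relation. Parts (i) and (ii) are proved.

For part (iii), fix $0<\eta<\log(a\wedge b)$. For $N\in\mathbb N$, choose $n,m$ so that $(n-2,m-2)$ maximizes $|G(k,\ell)|e^{-\eta(k+\ell)}$ over $0\le k\le N$, $0\le\ell\le cN$. On this set we have
\[
|G(k,\ell)|\le Ca^kb^\ell\qquad\text{and}\qquad\max|G|\ge e^{N\lambda-o(N)} .
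\]
In Case C this follows from Lemma \ref{growth} with $P=(1-\beta w)^2$. In Case B it follows from $G(k,\ell)=\alpha^k\beta^\ell$. Consequently,
\[
(N-n+2)(\log a-\eta)+(cN-m+2)(\log b-\eta)=o(N).
\]
Both terms are nonnegative, so $n\to\infty$ and $m/n\to c$.

Put $g:=|G(n-2,m-2)|$. By maximality, $|G(n-2-i,m-2-j)|\le ge^{-\eta(i+j)}$ for $i,j\ge0$. Hence $\E(B_n)_{3,3}\le Cg^2$ by \eqref{norms}. On the other hand, $X_{n-1,m-1}$ is the sum of $\pm g\eps_{1,1}$ and an independent variable. The Laplace density is bounded by $2^{-1/2}$, so $\PP(|X_{n-1,m-1}|\le g/8)\le1/4$. Thus, for some $\delta>0$,
\[
\PP\big(X_{n-1,m-1}^2\ge\delta^2(B_n)_{3,3}\big)\ge1/2 .
\]
The third coordinate of $A_n$ has the form $A'+X_{n-1,m-1}\eps_{n,m}$, where $\eps_{n,m}$ is symmetric and independent of $(A',X_{n-1,m-1},B_n)$. Since $A_n^\top B_n^{-1}A_n\ge(A_n)_3^2/(B_n)_{3,3}$, for every $x>0$ we obtain
\[
\liminf_{N\to\infty}\PP\big(|B_n^{1/2}(\err)|\ge x\big)\ge\frac12\,\PP(\eps_{1,1}\ge x/\delta)=\frac14e^{-\sqrt2x/\delta}.
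\]
For large $x$ this contradicts \eqref{wald}. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. \emph{Ann. Math. Statist.} 30, 676--687.
\item Baran, S. and Pap, G. (2009). On the least squares estimator in a nearly unstable sequence of stationary spatial AR models. \emph{J. Multivariate Anal.} 100, 686--698.
\item Baran, S. and Pap, G. (2011). Parameter estimation in a spatial unit root autoregressive model. arXiv:1102.3318.
\item Baran, S., Pap, G. and Sikolya, K. (2012). Testing stability in a spatial unilateral autoregressive model. arXiv:1203.4346.
\item Baran, S., Pap, G. and van Zuijlen, M. C. A. (2007). Asymptotic inference for unit roots in spatial triangular autoregression. \emph{Acta Appl. Math.} 96, 17--42.
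\item Basu, S. and Reinsel, G. C. (1993). Properties of the spatial unilateral first-order ARMA model. \emph{Adv. Appl. Probab.} 25, 631--648.
\item Bhattacharyya, B. B., Khalil, T. M. and Richardson, G. D. (1996). Gauss--Newton estimation of parameters for a spatial autoregression model. \emph{Statist. Probab. Lett.} 28, 173--179.
\item Bhattacharyya, B. B., Richardson, G. D. and Franklin, L. A. (1997). Asymptotic inference for near unit roots in spatial autoregression. \emph{Ann. Statist.} 25, 1709--1724.
\item Grimmett, G., Janson, S. and Scudo, P. F. (2004). Weak limits for quantum random walks. \emph{Phys. Rev. E} 69, 026119.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application.} Academic Press.
\item H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I.} Springer.
\item Martin, R. J. (1979). A subclass of lattice processes applied to a problem in planar sampling. \emph{Biometrika} 66, 209--217.
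\item Paulauskas, V. (2007). On unit roots for spatial autoregressive models. \emph{J. Multivariate Anal.} 98, 209--226.
\item Pemantle, R. and Wilson, M. C. (2002). Asymptotics of multivariate sequences I. Smooth points of the singular variety. \emph{J. Combin. Theory Ser. A} 97, 129--161.
\item Rogozin, B. A. (1961). An estimate for concentration functions. \emph{Theory Probab. Appl.} 6, 94--97.
\item White, J. S. (1958). The limiting distribution of the serial correlation coefficient in the explosive case. \emph{Ann. Math. Statist.} 29, 1188--1197.
\end{list}

\end{document}
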